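# Batch Size and Boundary Geometry Determine the Test Error of Stable Minima of Shallow ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the batch size $b$ and step size $\gamma$ of stochastic gradient descent (SGD) control the worst test error of its mean-square stable interpolating minima. The model is a shallow ReLU network of arbitrary width with all parameters trained. For $n$ uniform inputs from a $C^2$ convex body in $\mathbb R^d$, the error has exact order $\tau^{2/(d+1)}$, where
$$\tau=\min\Big\{1,\ n^{-1}(b/\gamma)^{2d/(d+3)},\ (\gamma^{2d}n^{d+3})^{-1/(3d+3)}\Big\}.$$
The order thus depends on $b$ and $\gamma$ only through $b/\gamma$ below an explicit critical batch size, and small batches improve on full batches by a power of $n$. The error is comparable to the volume of the wet part at level $\tau$. This description extends, up to logarithms, to polytopes, planar bodies and their products with polytopes, but it fails for a body in dimension twelve. For arbitrary input distributions and bounded $b/\gamma$, the required sample size is the reciprocal of the typical halfspace depth, up to a factor $d$ and logarithms.

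**Keywords:** Neural networks; Stochastic gradient descent; Variation spaces; Convex geometry.

**MSC codes:** 68T07, 41A25, 52A20, 62G08.

## 1 Introduction

### 1.1 Stable Minima of Shallow Neural Networks

A shallow ReLU network with parameter $\vartheta=(a_k,\omega_k,\beta_k)_{k\le M}$ is the function
$$f_\vartheta(x)=\sum_{k=1}^M a_k\phi_k(x),\qquad \phi_k(x)=(\omega_k\cdot x+\beta_k)_+ .$$
When the width $M$ is unrestricted, the training loss has many global minima, and they can behave arbitrarily away from the sample. Wu, Ma and E [WME] proposed linear stability as a rule by which SGD selects among them. Exact criteria for mean-square stability are given in [MY, MM].

Stability depends on both the step size and the batch size. In experiments, large batches often generalize worse [KMN]. Up to some batch size, a proportional increase of the step size removes the difference [GDG]. We ask what test error stability guarantees, as a function of these two parameters.

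Most results for ReLU networks use only the necessary condition that the Hessian has norm at most $2/\gamma$. It bounds a weighted variation norm [MMS, NMO]. For uniform inputs on a ball and possibly noisy labels, Liang, Qiao, Wang and Parhi [LQWP] deduce an upper bound of order $n^{-1/(2d+4)}$, up to logarithms, and prove a lower bound of order $n^{-2/(d+1)}$. Halfspace depth is used to treat other distributions in [LCPW]. The batch size does not enter these bounds, and [NMO] remarks that it might improve them.

Wu and Su [WS] do use the noise of SGD. They bound the trace of the Hessian and obtain generalization bounds for networks without hidden biases. We know of no earlier matching bounds in the batch size.

### 1.2 Weighted Coefficient Constraints and Domain Geometry

Let the inputs be uniform on a convex body $K$. Write $h_k=\max_K\phi_k$, and let $\theta_k$ be the relative volume of the region where neuron $k$ is active. Following the introduction of domain-dependent weights in [DNPS], Yang and Shi [YS] studied $L^q$ approximation under the constraint
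$$\sum_k|a_k|h_k\theta_k^\eta\le1,\qquad \eta\le1/q.$$
They group neurons by the volume and position of their activation caps, and they bound the overlap of the groups. For several classes of bodies, they show that the wet part of $K$ determines the approximation exponent.

The Hessian norm and the Hessian trace lead to empirical versions of this constraint with $\eta=2$ and $\eta=1$. We show that SGD imposes something stronger: a separate coefficient bound on every group in the decomposition of [YS]. Their overlap estimate then allows these local bounds to be combined without logarithmic loss.

### 1.3 Main Contributions

*The exact dependence on batch size.* We find the order of the worst test error for all $n$, $b$ and $\gamma\le1$ on every $C^2$ convex body (Theorem 3.2). For polytopes, planar bodies and products, we find it up to logarithms (Theorem 3.3). The lower bounds are attained at global minima that locally attract the nonlinear SGD iteration (Remark 7.2).

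*A limit of the description by the wet part.* Two convex bodies can have wet parts of the same order and different error exponents (Theorem 3.4).

*Arbitrary distributions.* Theorem 3.5 gives bounds with absolute constants for every input distribution. For Gaussian inputs it gives the sharp sample threshold $e^{d/2+o(d)}$.

Sections 2 and 3 contain the definitions and results. Section 4 discusses them, and Section 5 outlines the arguments. The general upper bound is proved in Section 6, the lower bound in Section 7, and the remaining theorems in Section 8. Two auxiliary lemmas are proved in the appendix.

## 2 Problem Formulation

### 2.1 Stable Minima and Their Test Error

Throughout, $d\ge2$, $n\ge2$ and $0<\gamma\le1$. Let $X_1,\dots,X_n$ be independent with law $\mu$, and let $\mu_n$ be their empirical measure. We write $\mu F=\int F\,d\mu$. The labels are $f_0(X_i)$ for a fixed measurable target $f_0$, and the training loss is $\frac12\mu_n(f_\vartheta-f_0)^2$.

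Consider a parameter $\vartheta$ with zero loss and with $\omega_k\cdot X_i+\beta_k\ne0$ for all $i,k$. Put $g(x)=\nabla_\vartheta f_\vartheta(x)$. The Hessian of the loss is $H=\mu_n(gg^T)$. The linearization of SGD at $\vartheta$ is
$$u_{l+1}=(I-\gamma H_l)u_l,$$
where $H_l$ is the average of $gg^T$ over $b$ sample points, drawn independently at each step. The case $b=\infty$ means $H_l=H$, which is full-batch gradient descent.

**Definition 2.1.** Such a parameter is a *stable minimum* if $\sup_l\mathbb E|u_l|^2<\infty$ for every $u_0$, the expectation being over the batches. The worst test error is
$$\mathcal R_n=\mathbb E\sup_{\vartheta\text{ stable}}\operatorname{err}(f_\vartheta),\qquad \operatorname{err}(f)=\int\min\{1,|f-f_0|^2\}\,d\mu .$$

The supremum runs over all widths, and an empty supremum is zero. Expectations of suprema are outer expectations where necessary.

The matrices $\mathbb E\,u_lu_l^T$ evolve by the map
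$$\mathcal T\Sigma=\Sigma-\gamma(H\Sigma+\Sigma H)+\gamma^2\Big[\big(1-\tfrac1b\big)H\Sigma H+\tfrac1b\,\mu_n\big((g^T\Sigma g)\,gg^T\big)\Big].\tag{2.1}$$
For batches drawn without replacement, (2.1) holds with $b(n-1)/(n-b)$ in place of $b$ [MM]. Our results then hold with the same substitution.

For the lower bounds, we call $f_0$ *admissible* if it is a network whose sets $\{\omega_k\cdot x+\beta_k=0\}$ are $\mu$-null and whose gradient satisfies $|g|^2\le1/\gamma$ almost everywhere. The zero function, given by the empty network, is admissible. For the uniform measure on a body in the unit ball $B^d$, so is every network with $\sum|a_k|h_k\le1/(3\gamma)$. To see this, discard vanishing neurons and rescale the others so that $|a_k|=h_k$.

### 2.2 Small Caps and Their Envelopes

Define the depth and the volume of the wet part by
$$v(x)=\inf\{\mu(\Pi):\Pi\ni x\text{ a closed halfspace}\},\qquad W(s)=\mu\{v\le s\}.$$
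Except in Theorem 3.5 and its proof, $\mu$ is normalized volume on a convex body $K$, and we also write $W_K$. A cap is the intersection of $K$ with a closed halfspace. Let $P_K(s)$ be the largest number of caps of measure $s$ with disjoint interiors. It is nonincreasing, and $sP_K(s)\le W_K(s)$. Set
$$\alpha=\frac{d+3}{2d},\qquad p=\frac1\alpha<2,\qquad \kappa_d=\frac{d-1}{d+1}.$$

We use the following results from [YS]. In (G1)–(G4), all constants depend only on $d$.

**(G1)** ([YS, Lemmas 6.8 and 6.9], based on [BL].) There is $s_0\in(0,1)$ such that, for each $s_j=2^{-j}s_0$, some $N_j\le CW_K(s_j)/s_j$ caps of measure comparable to $s_j$ have the following property: every cap of measure at most $s_j$ lies in one of them. Moreover, $W_K(s)\le Cs^{1-\kappa_d}$.

We call these caps the *envelopes of layer $j$*. We add a layer $-1$, with $s_{-1}=1$ and the single envelope $K$.

**(G2)** ([YS, Proposition 6.14 and the proof of Theorem 6.15], with the exponent $\kappa_d>(d-2)/d$.) Summing over the envelopes of all layers,
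$$\sum_E\big(v(x)/\mu(E)\big)^{\kappa_d}\mathbf 1_E(x)\le C\qquad\text{for almost every }x\in K.$$

**(G3)** ([YS, Lemma 6.10].) Every envelope satisfies $\int_E(\mu(E)/v)^{1/(d+1)}d\mu\le C\mu(E)$.

The *amplitude* of neuron $k$ is $A_k=|a_k|h_k$. If $s_{j+1}<\theta_k\le s_j$, assign the neuron, by a fixed rule, to an envelope of layer $j$ that contains its active region. Let $F_E$ be the sum of the terms assigned to $E$, and let $A_E$ be their total amplitude. Neurons with $\theta_k=0$ vanish on $K$ and are ignored.

Let $\mathbb B$ be the absolutely convex hull of the functions $(\xi\cdot y-t)_+$ on $B^d$, with $|\xi|=1$ and $|t|\le1$.

**(G4)** ([YS, Lemma 6.6 and its proof].) In affine coordinates depending only on $E$, we have $E\subset B^d$, and $F_E$ agrees on $E$ with an element of $CA_E\mathbb B$. For each $m\ge1$, some network $S$ of width at most $m+2$ satisfies $|F_E-S|\le CA_Em^{-\alpha}\mathbf 1_E$ on $K$.

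Here the neurons that are active on all of $K$ sum to an affine function bounded by $A_E$. It is represented by two further terms with coefficients at most $CA_E$.

**(G5)** ([YS, Propositions 8.7 and 8.9, and Section 8.4.2].) Let $K$ be a polytope, a planar body, or an invertible affine image of the product of a planar body and a polytope. Put $L(s)=1+\log(1/s)$. With constants depending on $K$,
$$W_K(s)\le CsP_K(s)L(s)^C.$$
The envelopes may be replaced by $N_j\le CP_K(cs_j)L(s_j)^C$ convex bodies with the same containment and volume properties. Their overlap within layer $j$ is at most $CL(s_j)^C$ almost everywhere. Statement (G4) remains valid for them.

## 3 Main Results

The relevant volume scale is
$$\tau=\min\Big\{1,\ \frac{(b/\gamma)^p}{n},\ (\gamma^pn)^{-1/(1+p)}\Big\}.$$
It satisfies $1/n\le\tau\le1$ and
$$\Lambda:=(n\tau)^\alpha\le\gamma^{-1}\min\{b,1/\tau\},\qquad\text{with equality if }\tau<1.\tag{3.1}$$
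In Theorems 3.2 and 3.3 the answer has the common form $W_K(\tau)$. Table 1 lists the resulting rates for $d=3$.

| Domain | Fixed $b$ | $b\le\sqrt n$ | $b\ge\sqrt n$ |
|---|---|---|---|
| Polytope | $n^{-1}$ | $b/n$ | $n^{-1/2}$ |
| Circular cylinder | $n^{-2/3}$ | $(b/n)^{2/3}$ | $n^{-1/3}$ |
| $C^2$ body | $n^{-1/2}$ | $(b/n)^{1/2}$ | $n^{-1/4}$ |

*Table 1. The order of $\mathcal R_n$ for $d=3$ and fixed $\gamma$. The first two rows hold up to logarithms.*

### 3.1 General Bounds and the Exact Order for $C^2$ Bodies

**Theorem 3.1 (Bounds for general convex bodies).** For every convex body $K\subset\mathbb R^d$ and every measurable target,
$$\mathcal R_n\le C_d\,\tau^{2/(d+1)}.\tag{3.2}$$
If $K\subset B^d$ and the target is admissible, then
$$\mathcal R_n\ge c_d\,\tau P_K(\tau).\tag{3.3}$$

**Theorem 3.2 (Exact order for $C^2$ convex bodies).** Let $K\subset B^d$ have $C^2$ boundary, or more generally a relatively open $C^2$ boundary patch with positive principal curvatures. Set
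$$b_*=\gamma^{2d/(3d+3)}\,n^{(d+3)/(3d+3)}.$$
For every admissible target,
$$\mathcal R_n\asymp_K W_K(\tau)\asymp_K\min\Big\{1,\ \frac1n\Big(\frac{\min\{b,b_*\}}{\gamma}\Big)^{\frac{2d}{d+3}}\Big\}^{\frac2{d+1}}.$$
The constants are independent of $n$, $b$, $\gamma$ and the target.

### 3.2 Other Convex Bodies

**Theorem 3.3 (Polytopes, planar bodies and products).** Let $K\subset B^d$ be one of the bodies in (G5). There are $c,C>0$, depending only on $K$, such that for every admissible target,
$$c\,W_K(\tau)(\log n)^{-C}\le\mathcal R_n\le C\,W_K(\tau)(\log 2n)^{C}.$$

The next theorem shows that some hypothesis on the body is necessary.

**Theorem 3.4 (The wet part does not always determine the rate).** In $\mathbb R^{12}$, let
$$K_1=\tfrac12\big(B^{11}\times[-1,1]\big),\qquad K_2=\{(x,y)\in\mathbb R^6\times\mathbb R^6:|x|+|y|\le1\}.$$
Then $W_{K_1}(s)\asymp W_{K_2}(s)\asymp s^{1/6}$. For $\gamma=1$, $b=\lceil n^{5/16}\rceil$ and admissible targets,
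$$\mathcal R_n\asymp n^{-3/36}\ \text{ on }K_1,\qquad \mathcal R_n\le Cn^{-3/35}\ \text{ on }K_2 .$$

### 3.3 Arbitrary Input Distributions

**Theorem 3.5.** Let $\mu$ be any Borel probability measure on $\mathbb R^d$. There is an absolute constant $C$ such that, for every measurable target and every $0<t\le1$,
$$\mathcal R_n\le C\Big(W(t)+\frac b\gamma\sqrt{\frac d{nt}}\,\log n\Big).$$
For admissible targets, $\mathcal R_n\ge\int(1-v)^n\,d\mu\ge W(1/n)/4$.

For the standard Gaussian measure, $v(X)=e^{-d/2+o(d)}$ in probability as $d\to\infty$. Suppose that $b/\gamma=e^{o(d)}$ and that the target is admissible. Then, for fixed $\epsilon>0$, the theorem gives $\mathcal R_n\to1$ when $n\le e^{(1/2-\epsilon)d}$, and $\mathcal R_n\to0$ when $n\ge e^{(1/2+\epsilon)d}$.

## 4 Discussion

*What does a small batch gain?* Fix $\gamma$ and a $C^2$ body. For fixed $b$, the error has order $n^{-2/(d+1)}$. This is the order of the volume outside the convex hull of the sample [BL]. Stability gives no control there, since a neuron that is inactive on the sample does not affect the dynamics. Small batches therefore give the best order that this selection rule permits.

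At the full-batch endpoint the exponent is multiplied by $(d+3)/(3d+3)$. In large fixed dimension, full batches need nearly the cube of the sample size for the same guarantee.

*When is linear scaling valid?* For $b\le b_*$, the order depends on the two parameters only through $b/\gamma$. For $b\ge b_*$ it is independent of $b$. A similar transition is known for the speed of convergence [MBB]. Here it concerns the test error, and it occurs at an explicit power of $n$.

*Is a trace bound enough?* It suffices for Theorem 3.5, but not for Theorem 3.2. On $B^3$, carry out the construction of Section 7 in disjoint caps of measure $s=n^{-2/3}$. The resulting interpolants have Hessian trace at most $C(ns)s^{1/2}=C$. Their expected error is at least $cn^{-1/3}$, whereas stable minima with fixed $b$ and $\gamma$ have expected error $O(n^{-1/2})$.

*What is not covered?* The results concern the worst stable minimum, and do not say which minimum is reached from a particular initialization. They assume noiseless labels and mean-square stability, which is stronger than almost sure stability. The exact rate for a general convex body remains open. By Theorem 3.4, it requires more information than the order of $W_K$.

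## 5 Proof Overview

*A moment inequality for tangent functions.* Stability bounds the fourth empirical moment of each function $g\cdot w$ in terms of its second moment. A function supported on a small cap has a large ratio of these moments. This gives $A_E\le C\gamma^{-1}\min\{b,1/s\}$ for an envelope of measure $s$.

*The critical volume.* Such an envelope holds about $ns$ sample points. A group of amplitude $A$ has about $A^p$ degrees of freedom at unit accuracy. These two numbers agree at $s=\tau$.

*Combining the groups.* For the upper bound, we discard the wet part at level $\tau$. We cover each remaining group in an empirical norm weighted by depth, and combine the covers by (G2). For the lower bound, we place oscillating functions in disjoint caps and make them vanish on the sample.

*The exceptional body.* In $K_2$, many different caps must share small regions. The fourth moment detects this overlap and forces a smaller total amplitude.

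## 6 Proofs of the Upper Bounds for General Convex Bodies

We use two standard facts about a class $\mathcal A$ of sets with VC dimension at most $V$, where $V\ge1$.

**(V1)** ([vVW, Theorems 2.6.7 and 2.14.1].) For every measurable set $E$,
$$\mathbb E\sup_{A\in\mathcal A}|(\mu_n-\mu)(A\cap E)|^2\le C_V\,\mu(E)/n.$$

**(V2)** ([BBL, Theorem 5.1].) With probability at least $1-1/n$, every $A\in\mathcal A$ satisfies $\mu(A)\le2\mu_n(A)+CV\log n/n$, and the same inequality with $\mu$ and $\mu_n$ exchanged.

### 6.1 Moment Inequalities at a Stable Minimum

The next lemma belongs to the known theory of mean-square stability [WME, MY, MM, WS]. We include its short proof.

**Lemma 6.1.** At a stable minimum, $\operatorname{tr}H\le2b/\gamma$. Moreover, for every vector $w$, the function $F=g\cdot w$ satisfies
$$\mu_nF^2\le\frac2\gamma|w|^2,\qquad \mu_nF^4\le\frac{2b}\gamma|w|^2\mu_nF^2.\tag{6.1}$$
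Conversely, a parameter as in Section 2.1 is stable if
$$\gamma\Big[\big(1-\tfrac1b\big)\|H\|+\tfrac1b\max_i|g(X_i)|^2\Big]\le2.\tag{6.2}$$

*Proof.* The map (2.1) is self-adjoint on symmetric matrices for the trace inner product. At a stable minimum its powers are bounded on each matrix $uu^T$, and these matrices span the space. Its eigenvalues therefore lie in $[-1,1]$. The inequality $\operatorname{tr}(\Sigma\,\mathcal T\Sigma)\le\operatorname{tr}\Sigma^2$ reads
$$\big(1-\tfrac1b\big)\operatorname{tr}(H\Sigma H\Sigma)+\tfrac1b\mu_n(g^T\Sigma g)^2\le\tfrac2\gamma\,\mu_n|\Sigma g|^2.$$
Taking $\Sigma=I$ and using $\mu_n|g|^4\ge(\operatorname{tr}H)^2$ gives the trace bound. Taking $\Sigma=ww^T$ gives
$$\big(1-\tfrac1b\big)(\mu_nF^2)^2+\tfrac1b\mu_nF^4\le\tfrac2\gamma|w|^2\mu_nF^2.$$
Since $\mu_nF^4\ge(\mu_nF^2)^2$, this implies (6.1).

Under (6.2) we have $\mathcal TI\preceq I$. Hence $\mathbb E|u_{l+1}|^2=\mathbb E\,u_l^T(\mathcal TI)u_l\le\mathbb E|u_l|^2$. ∎

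**Lemma 6.2.** At a stable minimum, let $\mathcal I$ be a set of neurons with $h_k>0$, and put $A=\sum_{k\in\mathcal I}A_k$.

1. Suppose that, for each $k\in\mathcal I$, $\phi_k$ vanishes on $K\setminus E$ and $\mu_n\{\phi_k\ge h_k/2\}\ge\delta>0$. Then
$$A\le\frac{8\mu_n(E)}{\gamma\delta^2}\min\{1,b\mu_n(E)\}.$$
2. Suppose that, for each $k\in\mathcal I$, $\mu_n\{\phi_k>0\}\le s$ and $\phi_k\ge h_k/2$ on a common set $D$ with $\mu_n(D)>0$. Then
$$A\le\frac{16b}\gamma\Big(\frac s{\mu_n(D)}\Big)^{2/3}.$$

*Proof.* Define $w$ by choosing one coordinate for each $k\in\mathcal I$. If $h_k\le|a_k|$, put $\operatorname{sgn}(a_k)h_k$ in the coordinate of $\beta_k$. Otherwise, put $|a_k|$ in the coordinate of $a_k$. All other coordinates are zero. Then $|w|^2\le A$, and on the sample
$$F=g\cdot w=\sum_{k\in\mathcal I}A_k\psi_k,\qquad \psi_k\in\{\mathbf 1_{\{\phi_k>0\}},\ \phi_k/h_k\}.$$

In the first case, $F$ is supported in $E$ and $\mu_nF\ge A\delta/2$. The Cauchy–Schwarz inequality gives
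$$(A\delta/2)^2\le\mu_n(E)\,\mu_nF^2,\qquad(\mu_nF^2)^2\le\mu_n(E)\,\mu_nF^4.$$
By the second of these and (6.1), $\mu_nF^2\le(2A/\gamma)\min\{1,b\mu_n(E)\}$. The first then proves the claim.

In the second case, Hölder's inequality gives $\mu_nF^2\le(\mu_nF)^{2/3}(\mu_nF^4)^{1/3}$. Since $\mu_nF\le As$, (6.1) yields
$$(\mu_nF^4)^{2/3}\le(2b/\gamma)A(As)^{2/3}.$$
Now use $\mu_nF^4\ge(A/2)^4\mu_n(D)$. ∎

### 6.2 Local Coefficient Bounds

A homothety of ratio $1/2$ about a maximizer of $\phi_k$ shows that $\mu\{\phi_k\ge h_k/2\}\ge2^{-d}\theta_k$. We can therefore fix $c_0\in(0,1)$ such that every neuron assigned to $E$ satisfies $\mu\{\phi_k\ge h_k/2\}\ge2c_0\mu(E)$. Put
$$\Delta_E=\sup_\Pi|(\mu_n-\mu)(E\cap\Pi)|,$$
where $\Pi$ runs over halfspaces. Call $E$ *good* if $\Delta_E\le c_0\mu(E)$, and *bad* otherwise.

Fix a cutoff $t\in[1/n,1)$, and consider only the layers with $s_j>t$. Let $N_*$ be the number of their envelopes, and let $U$ be the union of the bad ones. For a network $f$, let $f^\circ$ be the sum of the groups $F_E$ over the good ones.

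**Lemma 6.3.** We have $f=f^\circ$ on $\{v>t\}\setminus U$, and $\mathbb E(\mu+\mu_n)(U)\le CN_*/n$. At a stable minimum, every good envelope of layer $j$ satisfies
$$A_E\le C\gamma^{-1}\min\{b,1/s_j\}.\tag{6.3}$$

*Proof.* A neuron with $\theta_k\le t$ is inactive on $\{v>t\}$, which proves the first assertion. If $E$ is bad, then
$$(\mu+\mu_n)(E)\le2\mu(E)+\Delta_E\le C\Delta_E^2/\mu(E).$$
By (V1), the last quantity has expectation at most $C/n$. Summing over envelopes proves the second assertion. If $E$ is good, then $\mu_n(E)\le2\mu(E)$, and Lemma 6.2(1) applies with $\delta=c_0\mu(E)$. ∎

### 6.3 Combining the Groups

Set $\rho=2/(2+p)$, so that $1-\rho=\rho p/2=d/(2d+3)$. We write $\mathcal N$ for covering numbers. The next two lemmas are proved in the appendix.

**Lemma 6.4.** For every probability measure $\nu$ on $B^d$ and every $\epsilon>0$,
$$\log\mathcal N(\epsilon,\mathbb B,L^2(\nu))\le C_d\,\epsilon^{-p}.$$

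**Lemma 6.5.** Let $\mathcal G$ be a fixed class of measurable functions with values in $[0,1]$. Suppose that, almost surely,
$$\log\mathcal N(\epsilon,\mathcal G,L^2(\mu_n))\le q+\Gamma\epsilon^{-p}\qquad\text{for all }\epsilon>0,$$
where $q\ge1$ is a constant and $\Gamma$ may depend on the sample. Then
$$\mathbb E\sup_{r\in\mathcal G}(\mu r^2-3\mu_nr^2)_+\le C_d\big(q/n+\mathbb E(\Gamma/n)^\rho\big).$$

Define
$$\kappa_d^-=\frac{d(2d-1)}{(d+1)(2d+3)}.$$
Since $(d-1)(2d+3)-d(2d-1)=2d-3>0$, we have $\kappa_d^-<\kappa_d$.

**Proposition 6.6.** Let $1/n\le t<1$, $N\ge1$ and $\kappa>\kappa_d^-$. Put $\bar N_j=N(t/s_j)^\kappa$, and assume that $N_j\le\bar N_j$ whenever $s_j>t$. Let $\mathcal F$ consist of the networks whose neurons belong to these layers and satisfy
$$\sum_{E\text{ in layer }j}A_E^p\le nt\,\bar N_j\qquad\text{for each such }j.\tag{6.4}$$
Put $r_f=\min\{1,|f-f_0|\}\mathbf 1_{\{v>t\}}$. Then
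$$\mathbb E\sup_{f\in\mathcal F}(\mu r_f^2-3\mu_nr_f^2)_+\le C_{d,\kappa}\,tN.$$

*Proof.* *Step 1. Fixing the amplitudes.* Set $i_E=\lfloor A_E^p/(nt)\rfloor+1$. In layer $j$, these positive integers have sum at most $2\bar N_j$, so they can be chosen in at most $4^{\bar N_j}$ ways. Since $\sum_j\bar N_j\le CN$, there are at most $e^{CN}$ vectors $(i_E)$. Fix one of them.

*Step 2. A weighted empirical cover.* Define
$$d\nu_E=(\mu(E)/v)^{\kappa_d}\,\mathbf 1_{E\cap\{v>t\}}\,d\mu_n,\qquad m_E=\nu_E(K).$$
Almost surely, (G2) holds at every sample point. If each function $e_E$ vanishes outside $E$, the Cauchy–Schwarz inequality then gives
$$\int_{\{v>t\}}\Big(\sum_Ee_E\Big)^2d\mu_n\le C\sum_E\int e_E^2\,d\nu_E.\tag{6.5}$$
Envelopes with $m_E=0$ may be omitted. By (G4) and Lemma 6.4, the possible functions $F_E$ have a net of radius $m_E^{1/2}\epsilon_E$ in $L^2(\nu_E)$, with log-cardinality at most $Cnt\,i_E\epsilon_E^{-p}$. Choose
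$$\epsilon_E^2=\frac{\epsilon^2}Y\Big(\frac{i_E}{m_E}\Big)^\rho,\qquad Y=\sum_Ei_E^\rho m_E^{1-\rho}.$$
Then $\sum_Em_E\epsilon_E^2=\epsilon^2$ and $\sum_Ei_E\epsilon_E^{-p}=\epsilon^{-p}Y^{1/\rho}$. By Hölder's inequality,
$$Y\le Y_*:=\sum_j(2\bar N_j)^\rho\Big(\sum_{E\text{ in layer }j}m_E\Big)^{1-\rho},$$
and $Y_*$ does not depend on $(i_E)$. By (6.5) and Step 1, the class $\{r_f:f\in\mathcal F\}$ satisfies the hypothesis of Lemma 6.5 with $q=CN$ and $\Gamma=Cnt\,Y_*^{1/\rho}$.

*Step 3. Summing over layers.* On $\{v>t\}$ we have
$$(\mu(E)/v)^{\kappa_d}\le(\mu(E)/t)^{(d-2)/(d+1)}(\mu(E)/v)^{1/(d+1)}.$$
Hence (G3) gives $\mathbb E\,m_E\le Ct(s_j/t)^{(2d-1)/(d+1)}$ in layer $j$. By Jensen's inequality and $\kappa>\kappa_d^-$,
$$\mathbb EY_*\le Ct^{1-\rho}\sum_{s_j>t}\bar N_j(s_j/t)^{\kappa_d^-}\le Ct^{1-\rho}N.$$
Lemma 6.5 now gives the bound $C(N/n+t^\rho\,\mathbb EY_*)\le CtN$. ∎

*Proof of (3.2).* We may assume that $\tau<1$. Take $t=\tau$, $\kappa=\kappa_d$ and $N=C\tau^{-\kappa_d}$, with $C$ large. At a stable minimum, (6.3) and (3.1) give $A_E^p\le Cn\tau$ for every group of $f^\circ$. By (G1), the hypotheses of Proposition 6.6 hold and $f^\circ\in\mathcal F$.

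Since $f$ interpolates the labels, $\mu_nr_{f^\circ}^2\le\mu_n(U)$. Therefore
$$\operatorname{err}(f)\le W_K(t)+\mu(U)+3\mu_n(U)+\sup_{\tilde f\in\mathcal F}(\mu r_{\tilde f}^2-3\mu_nr_{\tilde f}^2)_+.\tag{6.6}$$
The right side does not depend on $f$. By (G1), Lemma 6.3 and Proposition 6.6, its expectation is at most $C\tau^{1-\kappa_d}=C\tau^{2/(d+1)}$. ∎

## 7 Lower Bounds and Optimal Rates

### 7.1 Oscillating Networks in a Single Cap

To preserve stability, each individual neuron in the construction must be inactive outside a given cap. We achieve this by using a narrow range of directions.

**Lemma 7.1.** Let $\Omega$ be a cap of positive measure, and let $m\ge1$ be an integer. There is a finite set of nonconstant affine functions, depending only on $K$, $\Omega$ and $m$, with the following properties. Their positive parts vanish on $K\setminus\Omega$. For every set $\Xi\subset\Omega$ of at most $m$ points, some linear combination $F$ of these positive parts has total amplitude at most $C_dm^\alpha$ and satisfies
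$$F|_\Xi=0,\qquad\mu\{|F|\ge1/4\}\ge c_d\,\mu(\Omega).$$

*Proof.* *Step 1. The available neurons.* Write $\Omega=K\cap\{\lambda\le6\}$, where $\lambda(x)=\zeta_0\cdot(x_*-x)$, $x_*\in K$, $\lambda\ge0$ on $K$, and $\max_K\lambda\ge6$. The cap $\Omega'=K\cap\{\lambda\le1\}$ has measure at least $6^{-d}\mu(\Omega)$.

The lemma is affinely invariant, so by John's theorem we may assume that $B^d\subset\Omega'\subset dB^d$. Then $|\zeta_0|\le1/2$. By convexity, $|x-x_*|\le2d\max\{1,\lambda(x)\}$ on $K$.

Let $G$ be the ball of radius $1/(4d)$ about $\zeta_0$. For $\zeta\in G$ and $x\in K$,
$$|\zeta\cdot(x_*-x)-\lambda(x)|\le\tfrac12\max\{1,\lambda(x)\}.$$
In particular, $0\notin G$. If $t\ge\zeta\cdot y-1$ for some $y\in B^d$, then
$$\zeta\cdot x-t\le\tfrac52+\tfrac12\max\{1,\lambda(x)\}-\lambda(x).\tag{7.1}$$
Thus $(\zeta\cdot x-t)_+$ is at most $3$ on $K$ and vanishes where $\lambda\ge5$.

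*Step 2. A localized function.* Let $\chi$ be a translate of a fixed smooth probability density, supported in $G$. Fix $\varphi\in C_c^\infty(-1,1)$ with $\varphi(0)=1$ and with vanishing moments of all orders less than $d$. Put $\tilde\varphi(r)=\int\varphi''(u)\varphi''(u+r)\,du$, and define
$$\psi(x)=\int\varphi(\zeta\cdot x)\chi(\zeta)\,d\zeta,\qquad\tilde\psi(x)=\int\tilde\varphi(\zeta\cdot x)\chi(\zeta)\,d\zeta.$$
Then $\psi(0)=1$, and
$$|\psi(x)|+|\nabla\psi(x)|+|\tilde\psi(x)|\le C(1+|x|)^{-d-1}.\tag{7.2}$$
To see this, integrate first over hyperplanes orthogonal to $x$. This gives $\psi(x)=|x|^{-1}\int\varphi(r)\chi_1(r/|x|)\,dr$, where the derivatives of $\chi_1$ are bounded uniformly in the direction of $x$. Taylor's formula and the vanishing moments give the bound for $\psi$. The same argument applies to $\varphi'$ and $\tilde\varphi$, whose moments of these orders also vanish.

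*Step 3. The amplitude of a sum.* Choose $y_1,\dots,y_{2m}\in\frac12B^d$ from a cubic grid of spacing $c\,m^{-1/d}$. Put $R=C_1m^{1/d}$ and
$$F_z(x)=\sum_{j=1}^{2m}z_j\psi(R(x-y_j)),\qquad z\in[-1,1]^{2m}.$$
For a large constant $C_1=C_1(d)$, (7.2) gives $|F_z(y_j)-z_j|\le1/4$ and $|\nabla F_z|\le CR$. Hence $|F_z|\ge1/2$ on a ball of radius $c'/R$ about every $y_j$ with $|z_j|=1$. For small $c'$, these balls are disjoint and lie in $B^d$.

Integrating by parts twice gives
$$F_z(x)=\iint q_z(\zeta,t)(\zeta\cdot x-t)_+\,\chi(\zeta)\,dt\,d\zeta,\qquad q_z=R^2\sum_jz_j\varphi''(R(t-\zeta\cdot y_j)).$$
On the support of $q_z\chi$, inequality (7.1) holds and $|t|\le2$. By (7.2),
$$\iint q_z^2\chi\,dt\,d\zeta=R^3\sum_{j,l}z_jz_l\,\tilde\psi(R(y_j-y_l))\le CR^3m.$$
Thus $\iint|q_z|\chi\le CR^{3/2}m^{1/2}\le Cm^\alpha$.

*Step 4. Exact vanishing.* Replace the double integral by a Riemann sum $\widehat F_z$, with nodes independent of $z$. By uniform continuity, a sufficiently fine sum has total amplitude at most $Cm^\alpha$ and satisfies $|\widehat F_z-F_z|\le1/4$ on $K$, for all $z$ in the cube.

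The map $z\mapsto\widehat F_z$ is linear. The polytope $\{z\in[-1,1]^{2m}:\widehat F_z|_\Xi=0\}$ contains zero and is cut from the cube by at most $m$ equations. Each of its vertices therefore has at least $m$ coordinates equal to $\pm1$. For such a vertex, $|\widehat F_z|\ge1/4$ on $m$ of the balls from Step 3. These balls fill a fixed fraction of $\Omega'$. ∎

### 7.2 Stable Minima with Large Error

*Proof of (3.3).* Take $P_K(\tau)$ caps of measure $\tau$ with disjoint interiors, and put $m=\lceil2n\tau\rceil\le3n\tau$. By Markov's inequality, each cap contains at most $m$ sample points with probability at least $1/2$.

For each cap with this property, apply Lemma 7.1 to its sample points, and add $c_1F$ to the network representing $f_0$. Here $c_1=c_1(d)\le1$ will be small. The resulting network interpolates the labels. Its possible hyperplanes were fixed before sampling, so almost surely they contain no sample point.

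Discard new neurons of zero amplitude, and scale the others so that $|a_k|=h_k$. Since $K\subset B^d$, neuron $k$ contributes at most $3A_k\mathbf 1_{\{\phi_k>0\}}$ to $|g|^2$. Almost surely, each sample point lies in at most one cap. The new coordinates therefore contribute at most $Cc_1\Lambda$ to each $|g(X_i)|^2$.

The corresponding principal submatrix of $H$ is block diagonal, with one block for each cap. Each block has norm at most $Cc_1\Lambda m/n\le Cc_1\Lambda\tau$. The norm of the positive semidefinite matrix $H$ is at most the sum of the norms of its old and new principal submatrices.

By admissibility and (3.1), the left side of (6.2) is thus at most
$$1+Cc_1\gamma\Lambda(\tau+1/b)\le3/2\tag{7.3}$$
for small $c_1$. The minimum is stable. Each modified cap contributes at least $c\tau$ to its error, and taking expectations proves (3.3). ∎

*Proof of Theorem 3.2.* By [YS, Lemma 7.2 and Remark 7.3], these bodies satisfy $P_K(s)\ge c_Ks^{-\kappa_d}$. Combine this with Theorem 3.1 and (G1). The last two terms in the definition of $\tau$ agree at $b=b_*$, which gives the stated formula. ∎

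**Remark 7.2 (Attraction for the nonlinear iteration).** Let $\vartheta^*$ be a minimum constructed above, with neurons having $a_k=0$ removed. Let $J$ be the matrix with rows $g(X_i)^T$. Near $\vartheta^*$ the activation pattern on the sample is constant. The residual vector $e(\vartheta)$ is therefore smooth and lies in the range of $J$. Put $u=J^+e$, where $J^+$ is the pseudoinverse, so that $u$ lies in the range of $H$.

Within distance $\delta$ of $\vartheta^*$, one SGD step has length $O(|u|)$ and replaces $u$ by $(I-\gamma H_l)u+O(\delta|u|)$. By (7.3), $\mathcal TI\preceq I-\gamma H/2$. For small $\delta$, the step thus contracts $|u|$ in expectation by a fixed factor. The expected path length before leaving the neighborhood is consequently $O(|u_0|)$.

By Markov's inequality, SGD started sufficiently close to $\vartheta^*$ converges, with probability arbitrarily close to one, to a global minimum within distance $\delta$. The error of that minimum tends to $\operatorname{err}(f_{\vartheta^*})$ as $\delta\to0$.

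## 8 Geometric Refinements and General Distributions

Two of the remaining proofs use compression. Let $Z_m\ge0$ be the supremum of
$$(\mu-2\mu_n)\{|S-f_0|>\epsilon\}$$
over all $\epsilon>0$ and all networks $S$ of width at most $m$. Membership in these sets is computed from $(x,f_0(x))$ by ReLU networks of bounded depth with $O(dm)$ parameters. Their VC dimension is therefore $O(dm\log(2dm))$ [BHLM]. By (V2), and trivially when $dm>n$,
$$\mathbb EZ_m\le C\,dm\,(\log n)^2/n,\tag{8.1}$$
with an absolute constant $C$.

### 8.1 Polytopes, Planar Bodies and Products

*Proof of Theorem 3.3.* The lower bound follows from (3.3) and (G5).

For the upper bound, let $\lesssim$ hide constants depending on $K$ and powers of $\log 2n$. Use the envelopes of (G5), to which Lemma 6.3 applies without change. Put $t=\tau/c$, with $c\in(0,1]$ as in (G5). We may assume that $t<1$. There are $O(\log n)$ layers with $s_j>t$. They contain $N_*\lesssim P_K(\tau)$ envelopes, whose total overlap is $\lesssim1$ outside a fixed null set.

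Let $f$ come from a stable minimum. Every group of $f^\circ$ has $A_E\le C\Lambda$. For $0<\epsilon<1$, applying (G4) to each group gives a network $S$ with $|f^\circ-S|\le\epsilon/2$ outside that null set. Its width is at most a deterministic number
$$m(\epsilon)\lesssim N_*(\Lambda/\epsilon)^p\lesssim P_K(\tau)\,n\tau\,\epsilon^{-p}.$$

Put $U'=U\cup\{v\le t\}$. Almost surely, every sample point with $|S-f_0|>\epsilon/2$ lies in $U'$. Hence
$$\mu\{|f-f_0|>\epsilon\}\le\mu(U')+\mu\{|S-f_0|>\epsilon/2\}\le\mu(U')+2\mu_n(U')+Z_{m(\epsilon)}.$$
Integrate against $2\epsilon\,d\epsilon$ on $(0,1)$. Since $p<2$, Lemma 6.3, (G5) and (8.1) give
$$\mathcal R_n\lesssim W_K(t)+N_*/n+\tau P_K(\tau)\lesssim\tau P_K(\tau)\le W_K(\tau).\qquad∎$$

### 8.2 Two Bodies with Comparable Wet Parts

*Proof of Theorem 3.4.* Here $p=8/5$, $\tau\asymp n^{-1/2}$, and $\kappa_{12}^-=92/117<29/36$. We may assume that $n$ is large.

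*Step 1. The cylinder.* Products of caps of $B^{11}$ with the interval give $P_{K_1}(s)\ge P_{B^{11}}(s)\ge cs^{-5/6}$.

If a cap of a product has projections $\Omega_1$ and $\Omega_2$, then it contains the image of $\Omega_1\times\Omega_2$ under a homothety of ratio $1/2$ about its highest point. The depth in a product is therefore at least $2^{-d}$ times the product of the depths. By (G1) in dimension eleven,
$$W_{K_1}(s)\le C\int_0^1(s/u)^{1/6}\,du\le Cs^{1/6}.$$
Thus $W_{K_1}(s)\asymp s^{1/6}$. The lower bound for $\mathcal R_n$ follows from (3.3). The upper bound follows from the proof of (3.2), with $\kappa=5/6$ and $N=C\tau^{-5/6}$.

*Step 2. The wet part of $K_2$.* For unit vectors $u,w\in\mathbb R^6$, put
$$S(u,w,h)=K_2\cap\{u\cdot x+w\cdot y\ge1-h\}.$$
On this cap, the nonnegative numbers $1-|x|-|y|$, $|x|-u\cdot x$ and $|y|-w\cdot y$ have sum at most $h$. The components of $x$ and $y$ orthogonal to $u$ and $w$ consequently have length at most $\sqrt{2h}$. Hence
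$$\mu(S(u,w,h))\le Ch^6.\tag{8.2}$$
These caps cover $K_2\setminus(1-h)K_2$, so $W_{K_2}(s)\ge cs^{1/6}$.

For the reverse bound, fix $(x,y)\in K_2$ with $x,y\neq0$. Put $h=1-|x|-|y|$ and $r=\min\{|x|,|y|\}$. The point stays in $K_2$ if we move $x$ by at most $h/4$ radially and by at most $\sqrt{h|x|/2}$ orthogonally, and likewise for $y$. It also stays in $K_2$ if we add $\lambda(x/|x|,-y/|y|)$ with $|\lambda|\le r$.

Averaging these two types of displacement gives a subset of $K_2$ that is symmetric about $(x,y)$ and has volume at least $c\,rh(hr)^5$. Every halfspace containing $(x,y)$ contains at least half of this set. Thus $v(x,y)\ge c(hr)^6$. Under $\mu$, the pair $(h,r)$ has density at most $Cr^5$. It follows that $W_{K_2}(s)\le Cs^{1/6}$.

*Step 3. Common regions of activity.* Consider a neuron in layer $j\ge0$, and write $s=s_j$. After rescaling, and exchanging $x$ and $y$ if necessary, it has the form
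$$(u\cdot x+\lambda w\cdot y-1+h)_+,\qquad|u|=|w|=1,\quad0\le\lambda\le1.$$
Its maximum is $h$. Since $|y|-w\cdot y\le2(|y|-\lambda w\cdot y)$, its active region lies in $S(u,w,2h)$. By (8.2), $h\ge\delta:=cs^{1/6}$.

Fix a $\sqrt\delta/4$-net of the unit sphere in $\mathbb R^6$ with at most $Cs^{-5/12}$ points. Let $u'$ be a net point nearest to $u$, and put
$$D_{u'}=K_2\cap\{u'\cdot x\ge1-\delta/32\}.$$
On $D_{u'}$ we have $|x-u|\le\sqrt\delta/2$ and $|y|\le1-|x|\le\delta/32$. Therefore
$$1-u\cdot x-\lambda w\cdot y\le\tfrac12|x-u|^2+\tfrac12(1-|x|^2)+|y|\le\tfrac{3}{16}\delta .$$
The neuron is thus at least $h/2$ on $D_{u'}$. Restricting to $|y|\le\delta/64$ and $|x|\le1-\delta/64$ shows that
$$\mu(D_{u'})\ge c\,\delta^6\delta^{7/2}\ge cs^{19/12}.$$

*Step 4. The improved coefficient bound.* Put $t=n^{-18/35}$. Then $t^{19/12}=n^{-57/70}$, which is much larger than $\log n/n$. Work on the event of (V2) for halfspaces. Whenever $s>t$, we then have $\mu_n(D_{u'})\ge cs^{19/12}$, and $\mu_n\{\phi_k>0\}\le Cs$ for every neuron of the layer.

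By Lemma 6.2(2), the neurons associated with one region $D_{u'}$ have total amplitude at most $Cb\,s^{-7/18}$. The whole layer therefore has amplitude at most $Cb\,s^{-29/36}$. Each good envelope also has $A_E\le Cb$, by (6.3). Since $p>1$, the groups of $f^\circ$ satisfy
$$\sum_{E\text{ in layer }j}A_E^p\le Cb^ps_j^{-29/36}\le Cn^{1/2}s_j^{-29/36}.$$
For $j=-1$ this follows from (6.3) alone.

Since $nt^{35/36}=n^{1/2}$, this is (6.4) with $\kappa=29/36$ and $N=Ct^{-5/6}$. Step 2 and (G1) give $N_j\le Cs_j^{-5/6}\le\bar N_j$. By (6.6), Lemma 6.3 and Proposition 6.6,
$$\mathcal R_n\le Ct^{1/6}+1/n\le Cn^{-3/35}.\qquad∎$$

### 8.3 Arbitrary Distributions

The following proof uses the separation by depth from [LCPW] and the trace bound from [WS].

*Proof of Theorem 3.5.* Put $\epsilon_0=(b/\gamma)\sqrt{d/(nt)}\,\log n$. We may assume that $\epsilon_0$ is smaller than a suitable absolute constant. By (V2), with probability at least $1-1/n$, every halfspace with $\mu(\Pi)>t$ then has $\mu_n(\Pi)\ge\mu(\Pi)/2$. Work on this event.

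Let $f$ come from a stable minimum. Put $Q=\{v>t\}$, and let $\mathcal I$ be the set of neurons that are active somewhere on $Q$. If $y>0$ and $\{\phi_k\ge y\}$ meets $Q$, then this set has measure greater than $t$. Integrating over $y$, we obtain, for $k\in\mathcal I$,
$$\int_Q\phi_k^2\,d\mu\le2\mu_n\phi_k^2,\qquad\mu_n\{\phi_k>0\}\ge t/2.$$
By Lemma 6.1,
$$\sqrt{2t}\sum_{k\in\mathcal I}|a_k|(\mu_n\phi_k^2)^{1/2}\le\sum_k\big(\mu_n\phi_k^2+a_k^2\,\mu_n\{\phi_k>0\}\big)\le\operatorname{tr}H\le\frac{2b}\gamma.$$

Maurey's sampling lemma [P] approximates a sum $\sum F_k$ in a Hilbert space by a combination of $m$ of its terms, with error at most $m^{-1/2}\sum\|F_k\|$. It gives a network $S$ of width at most $m$ with
$$\int_Q|f-S|^2\,d(\mu+\mu_n)\le\frac{6b^2}{\gamma^2tm}.$$

Write $\ell(r)=\min\{1,r^2\}$. Integrating the definition of $Z_m$ over $\epsilon$ gives $\mu\ell(S-f_0)\le2\mu_n\ell(S-f_0)+Z_m$. Since $f=f_0$ on the sample,
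$$\operatorname{err}(f)\le2\mu\ell(f-S)+4\mu_n\ell(f-S)+2Z_m\le4(\mu+\mu_n)(Q^c)+\frac{24b^2}{\gamma^2tm}+2Z_m.$$
Take $m=\lceil b^2/(\gamma^2t\epsilon_0)\rceil$. By (8.1), the expectation of the right side is at most $8W(t)+C\epsilon_0$. The excluded event contributes at most $1/n\le C\epsilon_0$.

For the lower bound, write the convex hull of the sample as $\bigcap_l\{\lambda_l\le0\}$, with finitely many affine functions $\lambda_l$. Add $\delta^{-1}\sum_l(\lambda_l-\delta)_+$ to the network representing $f_0$. The new neurons are inactive on the sample, so (6.2) holds. As $\delta\to0$, the error tends to the measure of the complement of the hull. A point $x$ lies in that complement with probability at least $(1-v(x))^n$. Integrating over $x$ completes the proof. ∎

## Appendix A. Proofs of Auxiliary Results

For Lebesgue measure, Lemma 6.4 is due to Siegel and Xu [SX]. To treat all measures, we use nets of the kind introduced by Matoušek [M1] and applied to ReLU networks by Siegel [S].

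*Proof of Lemma 6.4.* For $z=(\xi,t)$ with $|\xi|=1$ and $|t|\le1$, put $\lambda_z(y)=\xi\cdot y-t$ and $\Pi_z=\{\lambda_z>0\}$. Consider the metric
$$\varrho(z,z')=|z-z'|+\nu(\Pi_z\triangle\Pi_{z'}).$$

Halfspaces cut $O(m^d)$ subsets from any $m$ points. By Haussler's packing lemma [M2, Lemma 5.14], for any probability measure, a family of halfspaces whose symmetric differences have measure at least $\delta$ has at most $C_d\delta^{-d}$ members.

Apply this to the average of $\nu$ and the uniform measure on $2B^d$. The latter gives $\Pi_z\triangle\Pi_{z'}$ mass at least $c|z-z'|$, because the integrals of $1$ and $y$ over $\Pi_z\cap2B^d$ determine $z$ in a Lipschitz manner. We obtain $2^{-i}$-nets $\mathcal Z_i$ for $\varrho$ with at most $C2^{di}$ points.

Assign to each $z\in\mathcal Z_i$, $i\ge1$, a nearest point $\pi z\in\mathcal Z_{i-1}$, and put $\chi_{i,z}=\mathbf 1_{\Pi_z}-\mathbf 1_{\Pi_{\pi z}}$. Put $\chi_{0,z}=\mathbf 1_{\Pi_z}$. For arbitrary $z$ and large $I$, choose a nearest point $z_I\in\mathcal Z_I$ and set $z_{i-1}=\pi z_i$. Then $\varrho(z,z_i)\le2^{1-i}$, and uniformly on $B^d$,
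$$(\lambda_z)_+=\sum_{i=0}^I\lambda_z\chi_{i,z_i}+O(2^{-I}).$$

The $i$th term is a combination, with bounded coefficients, of $\lambda_{z_i}\chi_{i,z_i}$, $2^{-i}\chi_{i,z_i}$ and $2^{-i}y_l\chi_{i,z_i}$ for $l\le d$. Each of these functions is bounded by $C2^{-i}$ and vanishes outside a set of $\nu$-measure at most $C2^{-i}$. Thus, up to an arbitrarily small error, $\mathbb B$ lies in
$$C\sum_{i\le I}2^{-3i/2}\,\mathbb B_i,$$
where $\mathbb B_i$ is the absolutely convex hull of $n_i\asymp2^{di}$ vectors of norm at most one.

By Maurey's lemma, $\mathbb B_i$ has a $2(m+1)^{-1/2}$-net of cardinality at most $\binom{2n_i+m}{m}$, for every integer $m\ge0$. For $0<\delta\le1$, it is also covered by $(3/\delta)^{n_i}$ translates of $\delta\mathbb B_i$. Combining the two covers with $m=n_i$ gives a $2\delta n_i^{-1/2}$-net of cardinality at most $(24/\delta)^{n_i}$.

Fix $J\ge0$. For $i\le J$, use the last net with $\delta=2^{-(d+5)(J-i)/2}$. For $i>J$, use the first net with $m=\lfloor2^{dJ-(i-J)}\rfloor$. Level $i$ then contributes an error of at most $C2^{-(d+3)J/2}2^{-|i-J|}$. Its log-cardinality is at most $C2^{dJ}2^{-|i-J|}(1+|i-J|)$.

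Summing over $i$ gives a net of radius $C2^{-(d+3)J/2}$ and log-cardinality $C2^{dJ}$. This proves the lemma for $\epsilon<2$. For $\epsilon\ge2$, the zero function alone is a net. ∎

The last proof follows the offset method of Liang, Rakhlin and Sridharan [LRS].

*Proof of Lemma 6.5.* Adding the zero function to $\mathcal G$ and doubling $q$, we may omit the positive part. Let $\mu_n'$ be an independent copy of $\mu_n$. We have
$$\mu_n'r^2-3\mu_nr^2=2(\mu_n'-\mu_n)r^2-(\mu_n'+\mu_n)r^2.$$
By Jensen's inequality and random exchange of paired sample points, the required expectation is at most
$$2\,\mathbb E\sup_{r\in\mathcal G}\frac1n\sum_i(2\sigma_i-1)r(X_i)^2,$$
where the $\sigma_i$ are independent random signs.

Fix the sample and put $\epsilon^2=q/n+(\Gamma/n)^\rho$. Then $q+\Gamma\epsilon^{-p}\le2n\epsilon^2$. Choose a minimal $\epsilon$-net with values in $[0,1]$, and let $r'$ be a net point nearest to $r$. Since $\mu_nr^2\ge\frac12\mu_nr'^2-\epsilon^2$, the supremum is at most
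$$\epsilon^2+\max_{r'}\frac1n\sum_i\big(2\sigma_i-\tfrac12\big)r'(X_i)^2+\sup_r\frac2n\sum_i\sigma_i(r^2-r'^2)(X_i).$$

For each net point, the inequality $r'^4\le r'^2$ gives
$$\mathbb E_\sigma\exp\Big(\frac14\sum_i\big(2\sigma_i-\tfrac12\big)r'(X_i)^2\Big)\le1.$$
The maximum therefore has expectation at most $4(q+\Gamma\epsilon^{-p})/n\le8\epsilon^2$.

Squaring is $2$-Lipschitz on $[0,1]$. By Dudley's inequality [vVW, Corollary 2.2.8] and $p<2$, the last supremum has expectation at most
$$Cn^{-1/2}\int_0^\epsilon(q+\Gamma u^{-p})^{1/2}\,du\le C\epsilon^2.$$
Averaging over the sample proves the lemma. ∎
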